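# Asymptotic optimality of the cross-validated kernel classification rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The naive kernel classification rule is studied when its bandwidth minimizes the leave-one-out number of misclassifications. Its excess error probability is compared with that of the best bandwidth for the sample at hand. For a density bounded from above and below, a deviation inequality for the leave-one-out estimate is derived, uniformly in the bandwidth. It gives an oracle inequality under a margin condition, without any smoothness. For a Lipschitz regression function and margin exponent one, the ratio of the two excess error probabilities tends to one almost surely if the competing windows hold fewer than $n^{2/3}$ points, up to a logarithmic factor. For larger windows, no classification rule keeps the ratio uniformly bounded. For twice differentiable densities, cross-validation is shown to be asymptotically optimal in every dimension $d\ge3$, and not in dimension two.

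AMS Classification: 62H30, 62G20.

Key words and phrases: bandwidth choice, leave-one-out, oracle inequality, excess error probability, kernel rule, margin condition

## 1 Introduction

This paper deals with the bandwidth of the kernel rule in binary classification. The exact rates known for this rule refer to bandwidths that depend on the unknown distribution, while in practice one cross-validates. We determine when cross-validation attains the best excess error probability, including its constant.

Let $X$ be a random vector in $\mathbb R^d$ with distribution $\mu$, and let $Y\in\{0,1\}$ be its label. Put
$$Z=2Y-1,\qquad D(x)=\mathbb E\{Z\mid X=x\}.$$
A decision function $g$ has error probability $L(g)=\mathbb P\{g(X)\ne Y\}$. The smallest value $L^*$ belongs to $g^*=\mathbb I_{\{D>0\}}$, and
$$L(g)-L^*=\int_{\{g\ne g^*\}}|D|\,d\mu .$$
The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$. If $g_{n,h}$ denotes the kernel rule with bandwidth $h$, then a data-driven bandwidth $H_n$ is called *asymptotically optimal* when
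$$\frac{L(g_{n,H_n})-L^*}{\inf_h L(g_{n,h})-L^*}\to1. \tag{1}$$

Section 2 collects the conditions, and Section 3 defines the leave-one-out bandwidth and its validation error. In Section 4 this error is bounded for an arbitrary $D$. Section 5 contains the oracle inequality and the proof of (1), and shows that the admissible range of bandwidths cannot be enlarged. The transition between dimensions two and three is established in Section 6. The paper ends with a summary.

## 2 Density, margin and smoothness conditions

Let $\Omega=[0,1]^d$, and let $\lambda$ be the Lebesgue measure. Throughout, $d\ge2$ and the first of the following conditions is assumed.

– *The density condition.* $X$ takes values in $\Omega$ and has a density with $0<f_{min}\le f\le f_{max}$ on $\Omega$.

– *The strong margin condition.* For some $\alpha>0$ and all $0<t\le1$,
$$\mathbb P\{|D(X)|\le t\}\le c_0t^\alpha .$$

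– *The Lipschitz condition.* $|D(x)-D(y)|\le c_1\|x-y\|$ on $\Omega$. Moreover, $\min D\le-c_2$ and $\max D\ge c_2$ for some $c_2>0$, so that both decisions occur.

– *The second order condition.* The function $\tilde f=fD$ is twice continuously differentiable on $\Omega$, and $B_0=\{\tilde f=0\}$ is a nonempty subset of the open cube. On $B_0$ the gradient of $\tilde f$ has no zero, and the Laplacian $\Delta\tilde f$ is not identically zero.

Denote by $\mathcal P$ the class of distributions that satisfy the first three conditions with $\alpha=1$ and fixed constants. The second order condition also implies the margin condition with $\alpha=1$. As in Tsybakov [21], optimizing $t$ in $L(g)-L^*\ge t(\mu\{g\ne g^*\}-c_0t^\alpha)$ gives
$$\mu\{g\ne g^*\}\le C\,(L(g)-L^*)^{\alpha/(1+\alpha)}. \tag{2}$$

For distributions in $\mathcal P$, Kohler and Krzyżak [11] obtained the rate $n^{-2/(d+2)}$ at $h=n^{-1/(d+2)}$; see also Audibert and Tsybakov [1]. With two derivatives the rate is $n^{-4/(d+4)}$ at $h=n^{-1/(d+4)}$ (Hall and Kang [9]; cf. Samworth [19] for nearest neighbors). Döring, Györfi and Walk [7] showed by examples that the approximation errors $h^2$ and $h^4$ and the estimation error $1/(nh^d)$ behind these rates are tight. A general lower bound of the last order is one ingredient of our proof of (1).

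We write $\ell=\log n$. The positive constants $c,C$ may change from line to line. Before Section 6 they depend only on $d$ and on the constants in the conditions in force. All statements are meant for $n$ larger than such a constant.

## 3 Cross-validated kernel classification

Let $S_{x,h}$ be the closed ball with center $x$ and radius $h$. The vote at $x$ and the naive kernel rule are
$$W_{n,h}(x)=\sum_{i=1}^nZ_i\mathbb I_{\{X_i\in S_{x,h}\}},\qquad g_{n,h}(x)=\mathbb I_{\{W_{n,h}(x)>0\}}.$$
We always take $1/n\le h\le1/4$ and put $k=nh^d$, which is the order of the expected number of points in a window. Let $g^{(i)}_{n,h}$ be the rule computed without the $i$-th observation, and
$$\hat L_{n,h}=\frac1n\sum_{i=1}^n\mathbb I_{\{g^{(i)}_{n,h}(X_i)\ne Y_i\}}.$$
Given $\bar h_n\le1/4$, let $H_n$ be any measurable minimizer of this step function over $[1/n,\bar h_n]$. Infima over $h$ refer to the same interval.

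For squared error, the optimality of cross-validation was proved by Stone [20] in density estimation and by Härdle and Marron [10] in regression. For classification, Hall and Kang [9] and Ghosh and Hall [8] argued that $\hat L_{n,h}$ is too noisy to locate the best bandwidth. Their analysis of it is univariate. Bootstrap and plug-in selectors were proposed instead (see [9], and Qiao [17] for level sets). These rest on a second order expansion of the bias.

The distribution-free bound on the root mean square of $\hat L_{n,h}-L(g_{n,h})$ is of order $n^{-1/4}$ (Devroye, Györfi and Lugosi [6], Chapter 24), which is too large for (1). Celisse and Mary-Huard [4] studied concentration for nearest neighbor rules. The sharper inequalities of Bousquet, Klochkov and Zhivotovskiy [3] require uniform stability, which fails here because one observation can reverse a vote. For a separate validation sample, an oracle inequality with remainder $n^{-(1+\alpha)/(2+\alpha)}$ is known (Massart [13], Section 8.5), and it suggests the thresholds found below. Its proof conditions on the training sample, which is impossible for leave-one-out.

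Put
$$R_{n,h}=L(g_{n,h})-L^*,\qquad M_{n,h}=\mu\{g_{n,h}\ne g^*\},$$
and define the *validation error* $V_{n,h}$ by the decomposition
$$\hat L_{n,h}=\frac1n\sum_{i=1}^n\mathbb I_{\{g^*(X_i)\ne Y_i\}}+R_{n,h}+V_{n,h}.$$
The first term does not depend on $h$. Therefore, for every $h\le\bar h_n$,
$$R_{n,H_n}\le R_{n,h}+|V_{n,h}|+|V_{n,H_n}|. \tag{3}$$

## 4 Validation error

In this section $D$ is arbitrary. Let $\nu$ be the distribution of $(X,Z)$, and let $\Pi$ be a Poisson process of labeled points $\xi=(x,z)$ with intensity $n\nu$. The quantities $W_h,g_h,R_h,M_h$ are defined as above, with $\Pi$ in place of the sample. Put
$$q_h(x)=\mathbb P\{g_h(x)\ne g^*(x)\},\qquad \bar M_h=\mathbb E M_h=\int q_h\,d\mu .$$

We say that an event has *overwhelming* probability if it fails with probability at most $Ce^{-c\ell^2}$. Given that $\Pi$ has $n$ points, it is distributed as the sample, and this condition has probability at least $c/\sqrt n$. Thus overwhelming probability carries over to the sample, also for the intersection of polynomially many events.

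We need three elementary facts. First, $W_h(x)$ is the difference of independent Poisson variables whose means satisfy $ck\le\theta_++\theta_-\le Ck$. By Bernstein's inequality,
$$\mathbb P\{\pm(W_h(x)-\mathbb EW_h(x))\ge t\}\le e^{-ct^2/(k+t)}. \tag{4}$$
Second, for a Poisson variable $N$ with mean $\theta$,
$$\max_j\mathbb P\{N=j\}\le\sum_j|\mathbb P\{N=j\}-\mathbb P\{N=j-1\}|=\mathbb E|N/\theta-1|\le\theta^{-1/2}. \tag{5}$$
Third, if $u$ is uniform on the unit sphere, $x\ne x'$ and $0<\varepsilon\le1$, then
$$\mathbb P\big\{\mathrm{dist}(x+hu,\partial S_{x',h})\le\varepsilon\min(h,\|x-x'\|)\big\}\le C\sqrt\varepsilon. \tag{6}$$
Indeed, with $e=x-x'$ we have $\|e+hu\|^2-h^2=2h\,u\cdot e+\|e\|^2$. So the event confines $u\cdot e/\|e\|$ to an interval of length $3\varepsilon$, which has probability at most $C\sqrt\varepsilon$ because $d\ge2$.

For a bounded function $\psi$, put
$$T(\psi)=\sum_{\xi\in\Pi}\psi(\xi,\Pi\setminus\{\xi\})-n\int\psi(\xi,\Pi)\,\nu(d\xi).$$
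For $\psi_h(\xi,\Pi)=z(g^*(x)-g_h(x))$, the value of $T(\psi_h)$ at the sample is $nV_{n,h}$.

Expand the $p$ factors of $T(\psi)^p$, group the coinciding points, and apply the multivariate Mecke formula (Last and Penrose [12], Theorem 4.4). This gives
$$\mathbb ET(\psi)^p=\sum_\pi n^m\int\sum_{J\subset\mathcal S}(-1)^{|J|}\,\mathbb E\prod_{b=1}^m\psi\big(\xi_b,\Pi\cup\{\xi_j:j\notin J,\ j\ne b\}\big)^{p_b}\,d\nu^m. \tag{7}$$
Here $\pi$ runs over the partitions of $\{1,\dots,p\}$, the block sizes are $p_1,\dots,p_m$, and $\mathcal S=\{b:p_b=1\}$. The set $J$ marks the factors in which the integral was chosen. For identities of this kind see Privault [16]. In particular, $\mathbb ET(\psi)=0$ and
$$\mathbb ET(\psi)^2=n\int\mathbb E\psi^2\,d\nu+n^2\iint\mathbb E\{d_{\xi'}\psi(\xi)\,d_\xi\psi(\xi')\}\,d\nu^2, \tag{8}$$
where $d_{\xi'}\psi(\xi)=\psi(\xi,\Pi\cup\{\xi'\})-\psi(\xi,\Pi)$.

The alternating sum in (7) is a difference of high order. The decisions are discontinuous in the votes, but the joint distribution of the votes is smooth, and this makes the difference small. The next lemma expresses this smoothness. It is a lattice analogue of the local nondeterminism of Gaussian fields (Pitt [15]).

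Let $p\ge2$, $m\le p$ and $x_1,\dots,x_m\in\Omega$. Let $\mathbf W'\in\mathbb Z^m$ be the vector of votes at these points for a Poisson process with intensity $n\nu/p$. For $v\in\mathbb Z^m$ put
$$\tau(v)=\sum_w|\mathbb P\{\mathbf W'+v=w\}-\mathbb P\{\mathbf W'=w\}|.$$
Then $\tau$ is even, subadditive and at most 2.

**Lemma 1.** *Let $I\subset\{1,\dots,m\}$ and $0<\rho\le1$. If $\|x_b-x_j\|\ge\rho h$ for all $b\in I$ and $j\notin I$, then the indicator vector of $I$ satisfies*
$$\tau(\mathbf 1_I)\le p^C(k\rho)^{-1/2}.$$

*Proof.* Replace $\rho$ by $\rho/(2m)$, and split $I$ into the components of the graph that joins points at distance less than $\rho h$. By subadditivity it suffices to treat one component. So we may assume that $1\in I$ and $\|x_b-x_1\|\le h/2$ for all $b\in I$.

The *pattern* of $y\in\Omega$ is $a(y)=(\mathbb I_{\{x_b\in S_{y,h}\}})_{b\le m}$. Balls have VC dimension $d+1$, so there are at most $(m+1)^{d+1}$ patterns. For $0<\varepsilon<1/4$, call a pattern and its points *heavy* if these points have volume at least $\varepsilon^2\rho h^d$, and *light* otherwise. The Poisson points with pattern $a$ and label $z$ contribute an independent summand $Nza$ to $\mathbf W'$. If $a$ is heavy, then $\mathbb EN\ge c\varepsilon^2k\rho/p$ for one of the two labels. Hence (5) gives
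$$\tau(a)\le C\sqrt p\,\varepsilon^{-1}(k\rho)^{-1/2}. \tag{9}$$
We show that $\mathbf 1_I$ is a short signed sum of heavy patterns.

Consider the segment $\{x_1+r\omega:h/4\le r\le2h\}$, where $\omega$ is uniform on an orthant of the unit sphere for which the segment stays in $\Omega$. By polar coordinates, its light part has expected length at most $C(m+1)^{d+1}\varepsilon^2\rho h$.

For $b\in I$, the segment crosses $\partial S_{x_b,h}$ exactly once, at a point $y_b$ with $h/2\le r\le3h/2$. The radial projection $y_b\mapsto\omega$ has Lipschitz constant $2/h$, so $y_b$ has a bounded density with respect to the uniform distribution on that sphere. By Markov's inequality and (6), the following two properties fail with probability at most $C(m+1)^{d+1}\varepsilon+Cm^2\sqrt\varepsilon$:

(a) the light part of the segment is shorter than $\varepsilon\rho h$;

(b) no $y_b$, $b\in I$, is within distance $\varepsilon\rho h$ of a sphere $\partial S_{x_j,h}$, $j\notin I$.

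Choose $\varepsilon=p^{-C}$ such that this bound is less than 1, and fix a direction with (a) and (b).

The segment consists of at most $2m+1$ intervals of constant pattern. Let $a_0,\dots,a_s$ be the patterns of the heavy ones, in order. By (a), there are heavy points with $r\le h/2$ and with $r>3h/2$. So $a_0=1$ and $a_s=0$ on $I$.

The closed gap between two consecutive heavy intervals is shorter than $\varepsilon\rho h$, and it meets the sphere of each coordinate in which their patterns differ. By (b), each difference $a_{i-1}-a_i$ therefore vanishes either on $I$ or outside $I$. The differences that vanish outside $I$ add up to $\mathbf 1_I$. Thus $\tau(\mathbf 1_I)\le4m\max_i\tau(a_i)$, and (9) finishes the proof. ∎

Below, $\psi\mathbb I_U$ means $\psi(\xi,\Pi)\mathbb I_{\{x\in U\}}$, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

**Proposition 1.** *For every Borel set $U$ and every even $p\ge2$,*
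$$\|T(\psi_h\mathbb I_U)\|_p\le p^C\sqrt{\ell\,(1+n\mu(U))}.$$

*Proof.* Fix $\pi$ and $\xi_1,\dots,\xi_m$ in (7). Put $I_j=\{b\ne j:\|x_b-x_j\|\le h\}$. Adding $\xi_j$ changes the votes in the other factors by $v_j=z_j\mathbf 1_{I_j}$. So the alternating sum has the form
$$\sum_{J\subset\mathcal S}(-1)^{|J|}\,\mathbb E\,G\Big(\mathbf W-\sum_{j\in J}v_j\Big),\qquad |G|\le\prod_b\mathbb I_U(x_b),$$
where $\mathbf W=(W_h(x_b))_b$. This is the integral of $G$ against the convolution of the distribution of $\mathbf W$ with the signed measures $\delta_{-v_j}-\delta_0$, $j\in\mathcal S$.

The vector $\mathbf W$ is the sum of $p$ independent copies of $\mathbf W'$. We spend one copy on each signed measure, a device familiar from lattice approximation (cf. Röllin and Ross [18]). The absolute value of the alternating sum is then at most
$$\prod_{j\in\mathcal S}\tau(v_j)\prod_b\mathbb I_U(x_b).$$

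If $I_j$ is empty, then $\tau(v_j)=0$. If $b\in I_j$ and $r=\|x_b-x_j\|/h$, then $x_b$ has distance at least $h\min(r,1-r)$ from every point with index outside $I_j$, including $x_j$. Lemma 1 yields
$$\tau(v_j)\le p^C\sum_{b\ne j}w(x_j,x_b),$$
where, with $r=\|x-y\|/h$,
$$w(x,y)=\mathbb I_{\{r\le1\}}\min\big\{1,(k\min(r,1-r))^{-1/2}\big\}.$$
Polar coordinates show that $n\int w(x,y)^2\mu(dy)\le\Lambda$ with $\Lambda=C\ell\ge1$. Put $B^2=\Lambda(1+n\mu(U))$. By the Cauchy–Schwarz inequality,
$$n\int_Uw(x,y)\,\mu(dy)\le B,\qquad n\int w(x,y)w(y,x')\,\mu(dy)\le\Lambda .$$

Multiplying out, we get at most $p^p$ integrals of the form
$$n^m\int_{U^m}\prod_{j\in\mathcal S}w(x_j,x_{\sigma(j)})\,d\mu^m,\qquad \sigma(j)\ne j.$$
Draw an arrow from each $j\in\mathcal S$ to $\sigma(j)$. As long as some vertex of $\mathcal S$ has no incoming arrow, integrate it out, which costs a factor $B$. What remains are isolated vertices outside $\mathcal S$ and disjoint cycles in $\mathcal S$.

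An isolated vertex $b$ costs $n\mu(U)\le B^{p_b}$, since $p_b\ge2$. In a cycle of length $s$, integrate one vertex together with its two edges, and then the remaining path. This costs at most $\Lambda B^{s-2}n\mu(U)\le B^s$. So each integral is at most $B^p$. There are at most $p^p$ partitions, and hence $\mathbb ET(\psi_h\mathbb I_U)^p\le p^{Cp}B^p$. ∎

Partition $\Omega$ into congruent cubes $Q$ with side between $h$ and $2h$. The variable $T(\psi_h\mathbb I_Q)$ depends only on the points within distance $h$ of $Q$. So these variables form $3^d$ classes, each consisting of independent ones. For independent centered variables, Rosenthal's inequality in the form of Pinelis [14] states that
$$\Big\|\sum_i\zeta_i\Big\|_p\le C\sqrt p\,\Big(\sum_i\mathbb E\zeta_i^2\Big)^{1/2}+Cp\,\big\|\max_i|\zeta_i|\big\|_p .$$
There are at most $n^d$ cubes, so Proposition 1 with exponent $2\lceil\ell^2\rceil$ bounds the maximum. For $2\le p\le\ell^2$ we obtain
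$$\|T(\psi)\|_p\le C\sqrt p\,\Big(\sum_Q\mathbb ET(\psi\mathbb I_Q)^2\Big)^{1/2}+\ell^C\max_Q\sqrt{1+n\mu(U\cap Q)}. \tag{10}$$
This holds for $\psi=\psi_h\mathbb I_U$ and for $\psi=(\psi_h-\psi_{h'})\mathbb I_U$ with $h'\le h$. Next we bound the variances.

**Lemma 2.** $\displaystyle\sum_Q\mathbb ET(\psi_h\mathbb I_Q)^2\le\ell^C(1+n\bar M_h)$.

*Proof.* The first terms in (8) add up to $n\bar M_h$. For the second terms, note that adding a point in $S_{x,h}$ changes the decision at $x$ exactly when its label is $+1$ and $W_h(x)=0$, or its label is $-1$ and $W_h(x)=1$. The Poisson identity $\mathbb E\{(N-\theta)F(N)\}=\theta\,\mathbb E\{F(N+1)-F(N)\}$ gives
$$\iota(x):=n\int\mathbb E|d_{\xi'}\psi_h(\xi)|\,\nu(d\xi')=\theta_+\mathbb P\{W_h(x)=0\}+\theta_-\mathbb P\{W_h(x)=1\}=\mathrm{Cov}(W_h(x),g_h(x)).$$
Subtracting the constant $g^*(x)$ from $g_h(x)$ and using (4), we get
$$\iota(x)\le\ell^2\sqrt{1+k}\;q_h(x)+n^{-10}.$$
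The second terms add up to at most $n\int\iota\,d\mu$, which settles the case $k\le\ell^2$.

Let $k>\ell^2$. Call $\{W_h(x)\in\{0,1\}\}$ a *tie* at $x$, and let $t(x)$ be its probability. If $\min\theta_\pm<(\theta_++\theta_-)/4$, then $t(x)\le e^{-ck}$ by (4). Otherwise $t(x)\le C\iota(x)/k$. In both cases,
$$t(x)\le C\ell^2k^{-1/2}q_h(x)+n^{-10}. \tag{11}$$

Let $0<\|x-x'\|\le h$, and take a small constant $\varepsilon$ in (6). For at least half of the directions $u$ in an orthant pointing into $\Omega$, the point $x+hu$ is farther than $\varepsilon\|x-x'\|$ from $\partial S_{x',h}$. One of the two adjacent radial segments of that length then lies in $S_{x,h}\triangle S_{x',h}$. So one of the two balls has a part outside the other with $\mu$-measure at least $ch^{d-1}\|x-x'\|$. Condition on the points outside this part and apply (5):
$$\mathbb P\{\text{ties at }x\text{ and }x'\}\le C\Big(\frac h{k\|x-x'\|}\Big)^{1/2}(t(x)+t(x')). \tag{12}$$
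Integration over $\|x-x'\|\le h$ shows that the second terms add up to at most $Cn\sqrt k\int t\,d\mu$. Now use (11). ∎

**Theorem 1.** *With probability at least $1-n^{-2}$, simultaneously for all $1/n\le h\le1/4$,*
$$|V_{n,h}|\le\ell^C\sqrt{\frac{M_{n,h}+h^d+1/n}{n}}.$$

*Proof.* Fix $h$. Apply (10) with $U=\Omega$ and $p=\ell^2$, Lemma 2 and Markov's inequality. With overwhelming probability,
$$|T(\psi_h)|\le\ell^C\sqrt{1+n\bar M_h+k}.$$
If $F$ is a sum of $3^d$ classes of independent variables with values in $[0,b]$, then by Bernstein's inequality
$$\tfrac12\mathbb EF-C\ell^2b\le F\le2\mathbb EF+C\ell^2b \tag{13}$$
with overwhelming probability. This applies to $F=M_h$ with $b=Ch^d$. Both bounds carry over to the sample, simultaneously on the grid of multiples of $n^{-7}$.

For general $h$, let $h'$ be the largest grid point not exceeding $h$. The rules $g_{n,h}$ and $g_{n,h'}$ differ only on $n$ thin shells, whose total measure is at most $Cn^{-6}$. Two given distinct pairs of observations have distances within $n^{-7}$ of each other with probability at most $Cn^{-7}$. To see this, condition on everything except one point that belongs to just one of the pairs.

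So, outside an event of probability $Cn^{-3}$, each grid interval contains at most one distance $\|X_i-X_j\|$, $i<j$. Then $|\hat L_{n,h}-\hat L_{n,h'}|\le2/n$, and we have
$$|V_{n,h}-V_{n,h'}|\le3/n,\qquad M_{n,h}\ge\tfrac12\bar M_{h'}-C\ell^2h^d-1/n. \tag{14}$$
Together with the bound on $nV_{n,h'}$, this proves the theorem. ∎

Apart from the logarithms and the term $h^d$, this is the accuracy of an independent test sample of size $n$.

## 5 Excess error probability

The first consequence needs no smoothness.

**Theorem 2.** *Under the strong margin condition, with probability at least $1-n^{-2}$,*
$$R_{n,H_n}\le\Big(1+\frac1{\log n}\Big)\inf_hR_{n,h}+(\log n)^C\Big(n^{-\frac{1+\alpha}{2+\alpha}}+\sqrt{\bar h_n^d/n}\Big).$$

*Proof.* Insert (2) into Theorem 1 and apply Young's inequality. For all $h\le\bar h_n$,
$$|V_{n,h}|\le\frac{R_{n,h}}{3\ell}+\ell^C\Big(n^{-\frac{1+\alpha}{2+\alpha}}+\sqrt{\bar h_n^d/n}\Big).$$
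The claim follows from (3). ∎

The second remainder term is dominated by the first when $\bar h_n^d\le n^{-\alpha/(2+\alpha)}$. To pass from an oracle inequality to (1), we need to know that no bandwidth performs too well. Example 2 of [7] gives a lower bound of order $1/k$ for a linear $D$ and a uniform $X$. In view of (2), the following lemma extends it to the excess error probability of every distribution in $\mathcal P$.

**Lemma 3.** *If $D$ or $\tilde f$ satisfies the Lipschitz condition, then for $h\le c$,*
$$\bar M_h\ge c\min\{1,k^{-1/2}\}.$$

*Proof.* We argue with $D$; the proof for $\tilde f$ is the same. Put $\bar W(x)=\mathbb EW_h(x)=n\int_{S_{x,h}}D\,d\mu$. There are two balls $B_\pm\subset\Omega$ of the same radius $r_0\ge c$ such that $\pm D>0$ within distance $r_0$ of $B_\pm$. Let $h\le r_0$.

If $k\le k_0$ for a constant $k_0$, then the window of a point of $B_+$ is empty with probability at least $e^{-Ck_0}$. In that case the decision is wrong, so $\bar M_h\ge c$.

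Let $k>k_0$. The parallel segments from $B_-$ to $B_+$ fill a cylinder with cross-section at least $c$. Each segment contains a zero $x_0$ of the continuous function $\bar W$, and then $D$ has a zero in the convex set $S_{x_0,h}\cap\Omega$. If $\|x-x_0\|=t$, it follows that $|D|\le C(h+t)$ on both windows. Their symmetric difference has volume at most $Ch^{d-1}\min(t,h)$. Hence
$$|\bar W(x)|\le Cn(h+t)h^{d-1}\min(t,h)\le Ckt.$$
The variance of $W_h(x)$ is at least $ck$. For large $k_0$, the central limit theorem therefore gives $q_h(x)\ge1/4$ whenever $t\le ck^{-1/2}$. Integrate over the cylinder. ∎

Put $\bar k_n=n\bar h_n^d$. The next two theorems show that the critical window size is $n^{2/3}$.

**Theorem 3.** *There is a constant $C_0$ with the following property. Assume that $\bar k_n\ge1$ and*
$$\varepsilon_n:=(\log n)^{C_0}\big(\bar k_n/n^{2/3}\big)^{3/4}\le1.$$
*Then for every distribution in $\mathcal P$, with probability at least $1-n^{-2}$,*
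$$L(g_{n,H_n})-L^*\le(1+\varepsilon_n)\big(\inf_hL(g_{n,h})-L^*\big).$$
*Moreover,*
$$\mathbb E\{L(g_{n,H_n})\}-L^*\le(1+2\varepsilon_n)\big(\inf_h\mathbb E\{L(g_{n,h})\}-L^*\big).$$
*In particular, (1) holds almost surely if $\varepsilon_n\to0$.*

*Proof.* We work on the event constructed in the proof of Theorem 1. By (2), $R_{n,h}\ge cM_{n,h}^2$. Therefore
$$M_{n,h}\ge h^d+1/n\quad\Longrightarrow\quad\frac{|V_{n,h}|}{R_{n,h}}\le\frac{\ell^C}{\sqrt{nM_{n,h}^3}}. \tag{15}$$
The assumptions give $h^d+1/n\le2\bar k_n/n\le2\ell^{-2C_0}\bar k_n^{-1/2}$. By (14) and Lemma 3, $M_{n,h}\ge c\bar k_n^{-1/2}$ for all $h\le\bar h_n$. So (15) applies, and $|V_{n,h}|\le\varepsilon_nR_{n,h}/3$ if $C_0$ is large. Now (3) gives the first claim.

The exceptional event adds at most $n^{-2}$ to the expectation, while $\varepsilon_n\inf_h\mathbb ER_{n,h}\ge c\varepsilon_n/\bar k_n\ge n^{-2}$. This gives the second claim. The last one follows from the Borel–Cantelli lemma. ∎

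As in Stone's theorem, no expansion of the bias is assumed, and the best bandwidth need not follow any power law.

**Theorem 4.** *Let $f_{min}\le1\le f_{max}$, $c_0\ge4$, $c_1\ge2$ and $c_2\le1/4$. If $\bar k_n/n^{2/3}\to\infty$, then for every sequence of classification rules $g_n$, of kernel type or not,*
$$\sup_{\mathcal P}\ \frac{\mathbb E\{L(g_n)\}-L^*}{\inf_h\mathbb E\{L(g_{n,h})\}-L^*}\to\infty .$$

*Proof.* Put $a=n^{-1/3}$ and $h=\min\{\bar h_n,n^{-1/(3d+3)}\}$. Then $n^{1/3}h^d\to\infty$ and $a/h\to0$. Let $X$ be uniform, let $t$ be the first coordinate of $x$ minus $1/2$, and put $\varphi(u)=\min\{1,(|u|-1/2)_+\}$. Define
$$D_0(x)=t-b\,\varphi(t/h),\qquad D_1(x)=D_0(x)-\big(a-|t-a|/2\big)_+ .$$
Choose $b$ such that $D_1$ has average zero over a full ball of radius $h$ centered at $t=a$. Over this ball, $t$ has average $a$, the average of $\varphi(t/h)$ tends to a positive constant, and the last term has average $O(a^2/h)$. So $b$ is of order $a$.

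Both functions increase in $t$ with slopes in $[1/2,3/2]$, and their zeros are $t=0$ and $t=a$. They are bounded by $3/4$ in absolute value, and both distributions belong to $\mathcal P$.

The Kullback–Leibler divergence between the two samples is at most $Cna^3=C$, so the minimum of their densities has integral at least $c$. On $0<t<a$ we have $D_0=t$ and $D_1=(t-a)/2$. Hence the two excess error probabilities of any decision function add up to at least $ca^2$. It follows that $\mathbb E\{L(g_n)\}-L^*\ge ca^2$ for one of the distributions.

Now use the bandwidth $h/4$ for $D_0$ and $h$ for $D_1$. Let $\bar D(x)$ be the average of the regression function over the window of $x$. Where $\bar D$ has the correct sign, Bernstein's inequality bounds the probability of a wrong decision by $\exp(-cnh^d\bar D(x)^2)$.

For $|t|>1/4$ the sign is correct and $|\bar D|\ge c$. For $|t|\le1/4$, $\bar D$ increases in $t$ with slope at least $1/2$. In the case of $D_0$ it vanishes at $t=0$, by symmetry. In the case of $D_1$ it vanishes at $t=a$, unless $x$ is within $h$ of a face of the cube, where its value at $t=a$ is $O(a)$. Integrating, both expected excess error probabilities are at most
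$$\frac C{nh^d}+Cha^2\le\frac C{nh^d}.$$
So the supremum is at least $cn^{1/3}h^d$. ∎

## 6 Role of the dimension

Under the second order condition, the best window holds about $n^{4/(d+4)}$ points. This is below the critical size for $d\ge3$ and equal to it for $d=2$. We show that the transition takes place for every fixed distribution of this kind, with a range of bandwidths that needs no tuning. In this section the constants may depend on the distribution.

**Theorem 5.** *Assume the second order condition, and let $\bar h_n=(\log n)^{-4}$.*

*(i) If $d\ge3$, then almost surely*
$$\frac{L(g_{n,H_n})-L^*}{\inf_hL(g_{n,h})-L^*}=1+O\Big((\log n)^C\,n^{-\frac{d-2}{2(d+4)}}\Big).$$

*(ii) If $d=2$, then for every $K$,*
$$\liminf_{n\to\infty}\ \mathbb P\left\{\frac{L(g_{n,H_n})-L^*}{\inf_hL(g_{n,h})-L^*}>K\right\}>0 .$$

*Proof.* Put $\gamma_h=h^2+k^{-1/2}$. Uniformly in a neighborhood of $B_0$, Taylor's formula gives
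$$\mathbb EW_h(x)=n\lambda(S_{x,h})\Big(\tilde f(x)+\frac{h^2\Delta\tilde f(x)}{2d+4}+o(h^2)\Big). \tag{16}$$
Near a point of $B_0$ with $\Delta\tilde f\ne0$, this mean has the wrong sign on a set of measure at least $ch^2$. There $q_h\ge1/4$ once $k$ is large. Together with Lemma 3,
$$\bar M_h\ge c\min\{1,\gamma_h\}. \tag{17}$$

If $d\ge3$, then $\ell^2h^d=o(h^2)$. So (14) and (17) give $M_{n,h}\ge c(h^2+n^{-2/(d+4)})$ for all $h\le\bar h_n$. Part (i) follows from (15), (3) and the Borel–Cantelli lemma.

From now on let $d=2$ and $h_*=n^{-1/6}$.

*Step 1: the size of the excess error probability.* Away from $B_0$, the mean vote has the sign of $\tilde f$ and is of order $k$. Hence (4) and (16) give
$$q_h(x)\le e^{-ck\tilde f(x)^2}\quad\text{if }|\tilde f(x)|\ge Ch^2. \tag{18}$$
In particular, $\mathbb ER_h\le C\gamma_h^2$. Outside $U_h=\{|\tilde f|\le\ell\gamma_h\}$ we have $q_h\le e^{-c\ell^2}$. By Markov's inequality, any fixed subset of the complement of $U_h$ contributes at most $n^{-10}$ to $M_h$, $R_h$ and $|T(\psi_h)|$, with overwhelming probability.

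Since the gradient of $\tilde f$ does not vanish on $B_0$, we have $\mu(U_h\cap Q)\le C\ell h\min\{1,\gamma_h\}$. Apply (13) to the parts of $M_h$ and $R_h$ that come from $U_h$, and use (17), (2) and the grid of Theorem 1. With probability tending to one,
$$c\min\{1,\gamma_h\}^2\le R_{n,h}\le C\gamma_h^2\qquad\text{for all }h\le\bar h_n. \tag{19}$$
Now $\gamma_{h_*}=2n^{-1/3}$, whereas $\gamma_h\ge An^{-1/3}$ outside $[h_*/A,Ah_*]$. So it suffices to prove, for every $A\ge1$, that
$$\liminf_n\mathbb P\{H_n\notin[h_*/A,Ah_*]\}>0. \tag{20}$$

*Step 2: the validation error near $h_*$.* Put $U=\{|\tilde f|\le\ell^2n^{-1/3}\}$ and $T_h=T(\psi_h\mathbb I_U)$. For $h$ of order $h_*$, the set $U$ contains $U_h$ and meets $O(n^{1/6})$ cubes. Further, $\mu(U)=O(\ell^2n^{-1/3})$ and $\mu(U\cap Q)=O(\ell^2n^{-1/2})$.

Let $h'\le h$ lie in $[h_*/(2A),Ah_*]$, and put $\varepsilon=(h-h')/h_*$. The constants in this step depend on $A$. For $x\in U$ put $u=n^{1/3}|\tilde f(x)|$. The increment $W_h(x)-W_{h'}(x)$ is independent of $W_{h'}(x)$. Its variance is at most $Cn^{2/3}\varepsilon$, and by Taylor's formula its mean is at most $Cn^{1/3}\varepsilon(1+u)$ in absolute value.

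An increment $j$ changes the decision for exactly $|j|$ values of $W_{h'}(x)$, each of probability at most $Cn^{-1/3}$ by (5). Combining this with (18),
$$\mathbb P\{g_h(x)\ne g_{h'}(x)\}\le C\min\{\sqrt\varepsilon(1+u),e^{-cu^2}\}\le C\varepsilon^{1/4}e^{-cu^2/4}.$$
Thus, for $\psi=(\psi_h-\psi_{h'})\mathbb I_U$, the first term in (8) is at most $Cn^{2/3}\varepsilon^{1/4}$.

The integrand of the second term vanishes unless $\|x-x'\|\le h$ and there are ties at $x$ and at $x'$, each for one of the two bandwidths. The two discs involved lie in $\Omega$, and the larger one has area at least $ch_*\|x-x'\|$ outside the other. As in (12), the two ties have probability at most $Cn^{-2/3}(h_*/\|x-x'\|)^{1/2}$. By the Cauchy–Schwarz inequality, the second term, even with absolute values inside the integral, is at most
$$Cn^{4/3}\mu(U)\,h_*\sup_x\sqrt{\mu(U\cap S_{x,h})}\le C\ell^3n^{7/12}. \tag{21}$$
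The same bound holds for $\psi=\psi_h\mathbb I_U$. For $2\le p\le\ell^2$, inequality (10) now gives
$$\|T_h\|_p\le C\sqrt p\,n^{1/3},\qquad\|T_h-T_{h'}\|_p\le C\sqrt p\,n^{1/3}\varepsilon^{1/8}+\ell^Cn^{7/24}.$$

Let $T^*$ be the maximum of $|T_h|$ over the grid points in $[h_*/(2A),Ah_*]$. Chain along nets of mesh $2^{-j}h_*$, $0\le j\le C\ell$. Level $j$ has at most $C2^j$ links, and we bound the largest one using the exponent $p+j$. For $2\le p\le\ell$ this yields
$$\|T^*\|_p\le Cn^{1/3}\sum_j\sqrt{p+j}\;2^{-j/8}+\ell^Cn^{7/24}\le C\sqrt p\,n^{1/3}.$$
By Markov's inequality there is a $c_A>0$ such that, for every sufficiently large fixed $t$,
$$\limsup_n\mathbb P\{T^*>tn^{1/3}\}\le e^{-c_At^2}. \tag{22}$$

*Step 3: a poor bandwidth wins.* Let $h_1=sh_*$ with a large constant $s$. By (8), (17) and (21), the variance of $T_{h_1}$ is at least $cs^2n^{2/3}$ for large $n$, where $c$ does not depend on $s$.

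The variables $T(\psi_{h_1}\mathbb I_{U\cap Q})$ form a centered 2-dependent field on the lattice of cubes. By Proposition 1, their third absolute moments add up to $O(\ell^Cn^{1/6}n^{3/4})=o(n)$. For such a field, the Kolmogorov distance between the standardized sum and the normal distribution is at most a constant times the Lyapunov ratio (Chen and Shao [5]). Hence $T_{h_1}$ is asymptotically normal.

By (19), $R_{n,h_1}\le C_1s^4n^{-2/3}$ with probability tending to one. The normal approximation gives
$$\liminf_n\mathbb P\{T_{h_1}<-(C_1+2)s^4n^{1/3}\}\ge e^{-C_2s^6},$$
where $C_1$ and $C_2$ do not depend on $s$. Take $t=s^4$ in (22), and choose $s$ so large that $e^{-C_2s^6}>e^{-c_As^8}$. Then the event
$$\{T_{h_1}<-(C_1+2)s^4n^{1/3},\quad T^*\le s^4n^{1/3}\}$$
has probability bounded away from zero.

This event depends only on the points in a set of $\mu$-measure $\theta=O(h_*)$. The total variation distance between the binomial$(n,\theta)$ and Poisson$(n\theta)$ distributions is at most $\theta$ (Barbour and Hall [2]). So its probability is bounded away from zero for the sample, too.

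On this event, apart from a set of vanishing probability, Step 1 and (14) give
$$R_{n,h_1}+V_{n,h_1}\le-2s^4n^{-2/3}+1/n,$$
while for all $h\in[h_*/A,Ah_*]$,
$$R_{n,h}+V_{n,h}\ge-s^4n^{-2/3}-4/n.$$
Thus $\hat L_{n,h_1}<\hat L_{n,h}$ throughout this interval, and (20) follows. ∎

## 7 Conclusion

Under the density condition, the leave-one-out estimate for the naive kernel rule is nearly as accurate as an independent test sample, uniformly in the bandwidth. For Lipschitz regression functions with margin exponent one, its minimizer attains the best excess error probability with constant one. This holds up to the window size $n^{2/3}$, apart from a logarithmic factor, and beyond that size no rule has a uniform guarantee. In the second order setting, the failure of cross-validation found by Hall and Kang [9] on the line persists in the plane and disappears from dimension three on.

The proofs use the naive kernel and both bounds on the density. We do not know whether the term $h^d$ in Theorem 1 is necessary, and the logarithmic gap between Theorems 3 and 4 remains open.
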